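# A Binomial Law for the Critical Points of ReLU Networks with Random Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a ReLU network with weight decay is glued from smooth pieces, and Milne showed that below a threshold every differentiable critical point is a local minimum. We ask how many critical points are differentiable, and whether low loss forces low index for the others. We answer both questions on an explicit open set of weights, for a fixed network of any depth trained on $N\to\infty$ samples with Gaussian random labels. The expected number of differentiable critical points stays bounded. The number of critical points of index $k$, divided by $N^{r/2}$, converges in law to $\binom rk\mathcal L$, where $r$ depends only on the architecture and $\mathcal L$ is a local time. With probability tending to one, these binomial proportions hold around every critical point, however low its loss. In this regime the layered structure of the spin glass model therefore fails for true ReLU networks.

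## 1 Introduction

A common explanation for the trainability of neural networks is that critical points with low loss have few descent directions. For spherical spin glasses this is a theorem: the bottom of the landscape is layered by index, and the lowest layer contains only local minima [1]. Choromanska et al. [2] transferred this picture to ReLU networks by modelling the switches of the ReLUs as independent random variables. Removing such independence assumptions was posed as an open problem in [3].

Milne [4] kept the true switches. He proved that the regularized loss is piecewise strongly convex on a set of low training error, and that differentiable critical points in this set are local minima. He proposed this as a counterpart of the lowest layer.

A convex piece need not contain its own minimizer, however, and pieces can meet at an angle. This suggests two questions. How many pieces do contain a critical point in their interior? And if the critical points on the seams are included, does the loss still control the index?

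We study these questions for random labels and many samples. This is the regime in which the loss becomes a Gaussian field, as a spin glass is. We find that almost all critical points lie at vertices, where as many seams meet as possible. At a vertex the index is decided by the signs of a few labels, and these signs behave like fair coins.

### 1.1 Related Work

Kac–Rice counts for empirical losses were developed in [5] and extended in [6, 7, 8]. These papers treat smooth losses of a few projections of the input. They give exponential growth rates of mean counts, or bounds on those rates, when the dimension is proportional to $N$. We keep the architecture fixed, but allow any depth and the true non-smooth activation. We obtain the leading constant and the limit law for every index.

For smooth losses, empirical critical points match nondegenerate population critical points when $N$ is large [9]. Non-smooth losses can acquire extra minima through sampling [10]. The work closest to ours in method is [11], which applies one- and two-point Kac–Rice formulas to the active equations of non-smooth minima, and shows that a benign population landscape need not transfer to the sample.

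The importance of non-differentiable minima of ReLU networks was shown for hinge losses in [12]. For one hidden layer, [13] gives criteria for a piece to contain its minimizer, and [14, 15] bound the fraction of pieces containing bad minima in wide networks. To our knowledge, the joint distribution of loss and index has not previously been determined for a deep ReLU network.

Several of our tools are classical. Normalized crossing counts are known to approximate local times [16], and our two-point estimates are a form of Berman's local nondeterminism [17]. Proposition 1 uses Wendel's sign-flipping argument [18].

## 2 Summary of Results

Let $r$ be the sum, over all ReLU neurons, of the number of incoming weights minus one. In Section 3 we define an open set $\mathcal R$ of *regular* weights. The main condition is that turning the incoming weights of the neurons moves a visible kink of the network function. For one hidden layer and a linear output, almost every point is regular.

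**Theorem 1.** *In a region with compact closure in $\mathcal R$, the number of critical points of index $k$ behaves like $\binom rk\mathcal L N^{r/2}$, with a random factor $\mathcal L$ that does not depend on $k$. With probability tending to one, every critical point there has critical points of each index $0,\dots,r$ nearby, with nearly the same loss.*

**Theorem 2.** *The expected number of differentiable critical points in such a region converges to a finite limit. For one neuron with positive output weight it is less than one, for every sample size and every sign-symmetric data density.*

The precise statements are Theorem 3, Corollary 1 and Proposition 1. The proof computes mean counts by a Kac–Rice formula, identifies the limit by a second moment estimate, and ends with a zero–one law for the local time.

## 3 Theoretical Results

Consider a network without biases, with $H\ge1$ hidden layers, widths $n_0,\dots,n_H$ and $m$ weights $W=(W_0,\dots,W_H)$. With $\sigma$ the ReLU, its output $y(a,W)$ is either
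$$W_H^T\sigma(W_{H-1}^T\cdots\sigma(W_0^Ta))$$
or, as in [4], the ReLU of this number. We assume that each ReLU has at least two incoming weights. The regularized loss is
$$\ell_\lambda(W)=\frac1{2N}\sum_{i=1}^N(b_i-y(a_i,W))^2+\frac\lambda2\|W\|^2 .$$
The inputs $a_i$ are i.i.d., with a continuous, compactly supported density $\rho$ that is positive near $0$. The labels $b_i$ are i.i.d. standard Gaussian and independent of the inputs. A point is *critical* if its Clarke subdifferential contains $0$.

We take $\lambda=\beta N^{-H/(H+1)}$ with $\beta>0$ fixed. This is the scale at which the three terms balance in
$$N\big[\ell_\lambda(N^{-1/(2H+2)}W)-\ell_\lambda(0)\big]=\frac1{2N}\sum_i y(a_i,W)^2-\frac1{\sqrt N}\sum_i b_iy(a_i,W)+\frac\beta2\|W\|^2. \tag{1}$$

### 3.1 Coordinates

Multiplying the incoming weights of a hidden neuron by a positive number, and dividing its outgoing weights by that number, leaves $y$ unchanged. If all weights are non-zero, we may therefore write
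$$y=\langle v,h(a,\omega)\rangle .$$
Here $\omega$ lists unit incoming vectors for all ReLU neurons, so it lies in a product of spheres of dimension $r$. The vector $h\in\mathbb R^P$ is the output of the last ReLU layer. For a linear output, $P=n_H$. For a ReLU output, $P=1$, $v>0$ and $r=m-(n_1+\dots+n_H)-1$.

Put $x=(\omega,v)$, and let $\Lambda(x)$ be the minimum of $\frac12\|W\|^2$ over the rescalings of $x$. Define
$$F_N(x)=\frac1{2N}\sum_i y(a_i,x)^2-\frac1{\sqrt N}\sum_i b_iy(a_i,x)+\beta\Lambda(x).$$

**Lemma 1.** *Where all weights are non-zero, $\Lambda$ is smooth and homogeneous of degree $2/(H+1)$ in $v$. There the critical points of (1) correspond bijectively to those of $F_N$, and so do the local minima.*

At a critical point $\langle v,\nabla_vF_N\rangle=0$, and hence
$$F_N(x)=-\frac1{2N}\sum_i y(a_i,x)^2+\frac{H-1}{H+1}\beta\Lambda(x). \tag{2}$$
The right side converges locally uniformly to a continuous deterministic function, which tends to $-\infty$ as $v$ is scaled up. Restricting the loss of a critical point thus amounts to restricting its position.

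### 3.2 Walls and the Index

If the switches are frozen at a configuration $S$, the input to neuron $p$ is $\langle c_p^S(\omega),a\rangle$ for a polynomial vector $c_p^S$. Discard the vectors that vanish identically. Call $x$ *generic* if its weights are non-zero, the remaining vectors are non-zero at $\omega$, and any two that are parallel at $\omega$ are parallel everywhere. Generic points form an open set of full measure.

Near a generic point, choose a smooth unit vector $c_\alpha(\omega)$ in each parallel class, and put $q_\alpha=\langle c_\alpha(\omega),a\rangle$. We call the hyperplanes $\{a:q_\alpha=0\}$ the *walls*.

**Lemma 2.** *Off the walls, the switches are locally constant in $(a,\omega)$. Near a point on exactly one wall $\{q=0\}$,*
$$h=h^-+\chi(\omega)\sigma(q),\qquad y=y^-+\kappa\,\sigma(q),\qquad \kappa=\langle v,\chi\rangle,$$
*where $h^-$, $y^-$ and $\chi$ are smooth, and $h^-$ and $y^-$ are linear in $a$.*

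A sample is *pinned* at $x$ if its input lies on a wall. If each pinned sample lies on only one wall, then near $x$
$$F_N=\Phi+N^{-1/2}\sum_{i\text{ pinned}}\theta_i\,\sigma(q_i),\qquad \theta_i=\kappa_i\big(N^{-1/2}(y_i^-+\tfrac12\kappa_iq_i)-b_i\big), \tag{3}$$
with $\Phi$ smooth.

**Definition 1.** Such a point is a *nondegenerate* critical point if:

1. the vectors $\theta_i\nabla q_i$ are linearly independent;
2. $\nabla\Phi+N^{-1/2}\sum t_i\theta_i\nabla q_i=0$ with all $t_i\in(0,1)$;
3. the restriction of $F_N$ to the manifold where the pinned $q_i$ vanish has a nonsingular Hessian $M$.

Its *index* is the number of negative $\theta_i$ plus the number of negative eigenvalues of $M$. It is a *vertex* if $r$ samples are pinned.

In local coordinates $(q,z)$, the increment of $F_N$ is
$$N^{-1/2}\sum_i\theta_i\,(\sigma(q_i)-t_iq_i)+\tfrac12z^TMz+o(|q|+|z|^2).$$
Each $\sigma(q_i)-t_iq_i$ is V-shaped. So the index counts descent directions, and the point is a local minimum exactly when its index is $0$.

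### 3.3 The Binomial Law

Work in a chart for $\omega$. Let $g=\nabla_xy$, let $u=\nabla_\omega q$ on a wall, and let $\nu_\omega$ be $\rho$ times surface measure on the union of the walls. With expectations over $a\sim\rho$, define
$$G=\mathbb E[gg^T],\qquad \mu=\mathbb E[yg]+\beta\nabla\Lambda,$$
$$B=\mathbb E[hh^T]+\beta\nabla_v^2\Lambda,\qquad K=\int|\kappa|\,uu^T\,d\nu_\omega .$$
These are continuous at generic points by dominated convergence. Put $J=(2\pi)^{-r/2}\det K\det B$, and write $\varphi_G$ for the density of $N(0,G)$.

**Definition 2.** The *regular* set $\mathcal R$ is the open set of generic points where $K$ and $B$ are positive definite.

**Lemma 3.** *For $H=1$ and a linear output, every generic point is regular. For any $H$ and either output, if $n_0\ge n_1=\dots=n_H\ge3$, then $\mathcal R$ contains a ray $\{(\omega,tv):t\ge1\}$.*

By (2), the next theorem therefore applies at every depth and at arbitrarily low values of $F_N$.

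**Theorem 3 (Binomial Law).** *Let $V$ be open with compact closure in $\mathcal R$. Let $\mathcal N_k$ be the number of nondegenerate critical points of $F_N$ in $V$ with index $k$. There is a random variable $\mathcal L\ge0$ with*
$$\mathbb E\mathcal L=\int_VJ\,\varphi_G(\mu)\,dx$$
*such that the following hold as $N\to\infty$.*

*(a) $N^{-r/2}\mathcal N_k\to\binom rk\mathcal L$ in law, jointly in $k$, and the means converge.*

*(b) For every compact $E\subset V$,*
$$\lim_{\gamma\downarrow0}\ \limsup_{N\to\infty}\ \mathbb P\big(E\text{ contains a critical point and }\mathcal N_0\le\gamma N^{r/2}\big)=0.$$

*(c) With probability tending to one, $V$ contains finitely many critical points. The expected number of isolated critical points in $V$ that are not vertices is $O(N^{(r-1)/2})$.*

*(d) The expected number of isolated differentiable critical points in $V$ converges to a finite limit.*

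**Corollary 1.** *Let $E\subset V$ be compact and $\varepsilon>0$. With probability tending to one:*

1. *if $E$ contains a critical point, then for each $k$ the fraction of critical points in $V$ with index $k$ is within $\varepsilon$ of $2^{-r}\binom rk$;*
2. *every critical point in $E$ is within $\varepsilon$, both in position and in the value of $F_N$, of critical points of each index $0,\dots,r$.*

The first claim follows from (a), (b) and (c). For the second, apply the first to a finite cover of $E$ by small balls and use (2). The second claim rules out a bottom layer of positive thickness, even one whose threshold depends on the data.

### 3.4 Differentiable Critical Points

For $H=1$ and a linear output, each piece of $F_N$ is convex in the coordinates $v_p\omega_p$. Every differentiable critical point is then a local minimum, as in [4]. Theorem 3 shows that this describes boundedly many points out of order $N^{r/2}$. For one neuron there is an exact global formula.

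**Proposition 1.** *Let $y=v\,\sigma(\langle w,a\rangle)$, with any $N$ and any $\lambda>0$. Let the samples $(a_i,b_i)$ be independent, with arbitrary densities invariant under $(a,b)\mapsto(-a,-b)$. The expected number of critical points of $\ell_\lambda$ with $v>0$ and all $\langle w,a_i\rangle\neq0$ is*
$$\mathbb P\Big(\Big\|\sum_i\epsilon_ib_ia_i\Big\|>\lambda N\Big)<1,$$
*where the $\epsilon_i$ are independent fair coins with values in $\{0,1\}$.*

*Remark.* One has to leave the set $U(\lambda)$ of [4] to find anything to count. Let $\|a_i\|\le R$, and let $\|W\|_*$ be the largest operator norm of a layer. At a critical point, Euler's identity in that layer gives
$$\lambda\|W\|_*^2\le\frac1N\sum_i(b_i-y_i)y_i\le\sqrt{2\ell_0}\,R\,\|W\|_*^{H+1}.$$
For $W\ne0$ this contradicts the inequality $\ell_0^{1/2}\|W\|_*^{H-1}<\lambda/(\sqrt2H(H+1)R)$ that defines $U(\lambda)$.

## 4 Conclusion

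For random labels and many samples, the loss of a regular critical point gives no information about its index. The index is binomial for every depth and every input density considered here, and local minima make up a fraction $2^{-r}$ of the critical points.

Our results do not cover non-regular weights, such as those with merged or dead neurons. They also do not cover networks that grow with $N$, or gaps in $F_N$ that shrink with $N$. It would be interesting to know whether layers reappear in the last two regimes.

## 5 Appendix

### 5.1 The elementary statements

**Proof of Lemma 1.** A rescaling multiplies the weight from $p$ to $p'$ by $e^{\tau_{p'}-\tau_p}$, where $\tau=0$ at the inputs and the output. As a function of $\tau$, $\|W\|^2$ has a positive definite Hessian. It is also coercive: on a sublevel set the exponents are bounded above, and they sum to zero along each input–output path. So its only critical point is a minimum, which depends smoothly on $x$.

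Measure $\tau$ from this minimum. Then (1) is $F_N(x)$ plus a smooth function that is strictly convex in $\tau$ and vanishes, with its gradient, at $\tau=0$. This gives both bijections. Homogeneity holds because $W\mapsto tW$ sends $v$ to $t^{H+1}v$. ∎

**Proof of Lemma 2.** Suppose the switches of the earlier layers are locally constant. The input to a neuron is then identically zero or a non-vanishing multiple of some $q_\alpha$. The first claim follows by induction on the layers.

Near a point on one wall, $h$ therefore equals functions $h^\pm$ on the two sides, each smooth and linear in $a$. By continuity they agree on an open part of the wall. Hence $h^+-h^-=\chi(\omega)q$. ∎

**Proof of Lemma 3.** For $H=1$ and a linear output, $K$ is block diagonal with positive definite blocks, and $\Lambda=\sum|v_p|$. So $B=\mathbb E[hh^T]$, which is positive definite because the walls are distinct.

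For the second claim let $n=n_1$. Take $W_0^T$ surjective, $W_l=I-\varepsilon\mathbf 1\mathbf 1^T$ for $0<l<H$ with $0<\varepsilon<1/n$, and $W_H=(1,\dots,1,-\frac12)^T$. The inverse of $I-\varepsilon\mathbf 1\mathbf 1^T$ has positive entries. So for each hidden neuron $p$, some input makes all earlier layers active and gives the layer of $p$ the pre-activation $\mathbf 1-e_p$.

In each later hidden layer, coordinate $p$ is then negative and the other coordinates are equal and positive. Any $n-1$ entries of $W_H$ have positive sum. So the output is positive, and its derivative with respect to the activation of $p$ is non-zero. For a ReLU output, some input also makes all hidden neurons active and the output pre-activation zero.

These properties persist at a nearby generic point. There, each ReLU neuron has a relatively open cone in a wall on which $\kappa\ne0$ and all earlier layers are active.

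Suppose $\xi^TK\xi=0$ with $\xi\neq0$, and take a neuron $p$ with $\xi_p\neq0$ in the earliest possible layer. The all-active map from the input to the preceding layer is surjective. The vanishing of $\langle\xi,u\rangle$ on the cone of $p$ therefore gives $\xi_p\perp\omega_p^\perp$. Also $\xi_p\perp\omega_p$, a contradiction. Thus $K\succ0$.

By (F2) below, whose proof does not use $B$, we have $\mathbb E[hh^T]\succ0$. Scaling $v$ up sends $\nabla_v^2\Lambda$ to zero, so eventually $B\succ0$. ∎

**Proof of Proposition 1.** Put $z=vw$. As in Lemma 1, the piece on which the active samples form the set $S$ reduces, up to a constant, to
$$\phi_S(z)=\frac1{2N}\sum_{i\in S}(b_i-\langle z,a_i\rangle)^2+\lambda\|z\|.$$
All minimizers of this convex function have the same fitted values and the same norm, so the minimizer $z_S$ is unique. It is non-zero exactly when $\|\sum_Sb_ia_i\|>\lambda N$.

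When $z_S\ne0$, almost surely all $\langle z_S,a_i\rangle\ne0$. For $i\notin S$ this follows from independence. For $i\in S$, equality would make $z_S$ the minimizer on $a_i^\perp$, which does not depend on $b_i$. The gradient at that point vanishes for at most one $b_i$.

Negating sample $i$ leaves $\phi_S$ unchanged and reverses the sign of $\langle z_S,a_i\rangle$. So when $z_S\neq0$, exactly one of the $2^N$ sign choices puts $z_S$ in its own piece. The expected count is $2^{-N}\sum_S\mathbb P(z_S\ne0)$, and the term $S=\emptyset$ is zero. ∎

### 5.2 Local preparation

Fix $x^*\in\mathcal R$. Constants $c,C$ do not depend on $N$, which is taken large.

Since $K(x^*)\succ0$, there are inputs $\bar a_1,\dots,\bar a_r$, each on exactly one wall and with $\rho(\bar a_l)>0$, whose vectors $\kappa u$ form a basis. Denote the associated walls by $\Pi^l(\omega)$, and the associated functions by $q^l,u^l,\chi^l,\kappa^l$. We use $\omega_l=q^l(\bar a_l,\omega)$ as coordinates. For two points we write $\delta_l=|\omega_l-\omega_l'|$. Fix orthonormal axes in input space, none of them normal to any $\Pi^l(\omega^*)$.

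Choose small disjoint balls $D^l$ centred at the $\bar a_l$. Then choose a product of cubes $\Omega=\Omega'\times\Omega''$ around $x^*$, so small that on a neighbourhood of its closure:

- all points are regular, and no axis is normal to any $\Pi^l$;
- $\rho\ge c$ on $D^l$, and $\Pi^l$ is the only wall meeting $D^l$;
- $\Pi^l$ meets $\frac14D^l$, and the formula of Lemma 2 holds on $D^l$;
- for any $\zeta_l\in3D^l$, the vectors $\kappa^l(x)u^l(\zeta_l,\omega)$ form a uniformly well-conditioned basis.

We need four facts.

**(F1)** *At least three quarters of the disc $\Pi^l(\omega')\cap\frac12D^l$ lies at distance at least $c\delta_l$ from $\Pi^l(\omega)$.*

Indeed, the two unit normals make an angle of at least $c\delta_l$.

**(F2)** *$G\succ0$. If all $\delta_l>0$, then the second moment matrix $\Gamma(x,x')$ of $(g(a,x),g(a,x'))$ is positive definite.*

Let $p$ be in the last ReLU layer. Some $u^l$ has a non-zero component along the sphere of $p$. The frozen vectors of the other neurons do not involve the weights of $p$, so only $p$ switches across $\Pi^l$. Thus $\chi^l$ is a non-zero multiple of $e_p$, and the $\chi^l$ span $\mathbb R^P$.

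Suppose $\langle\xi,g(\cdot,x)\rangle+\langle\xi',g(\cdot,x')\rangle=0$ in $L^2(\rho)$, where either $\xi=0$ or all $\delta_l>0$. The first term is a single linear function across an open part of $\Pi^l(\omega')\cap D^l$. Hence $\langle\xi',\nabla_x(\kappa^lq^l)(a,x')\rangle=0$ for all $a$. Taking $a$ on the wall gives $\xi'_\omega=0$. Then $\langle\xi'_v,\chi^l\rangle=0$ for all $l$, so $\xi'=0$. Both claims follow.

**(F3)** Consider the functions $a^\gamma1_\Delta(a)$, where $a^\gamma$ is a monomial of degree at most two and $\Delta$ is an intersection of at most $C_0$ open or closed half-spaces. Here $C_0$ is a large constant. Let $\mathcal G$ be the event that all their empirical means are within $N^{-1/3}$ of their expectations.

This is a bounded VC class, so $\mathbb P(\mathcal G^c)$ decays faster than any power of $N$ [19]. The same holds conditionally on any $2r$ inputs. By Lemma 2, on $\mathcal G$ the empirical versions of $G,\Gamma,\mu,B$ converge uniformly, as do the analogous moments involving second derivatives. This remains true if $O(N^{2/3})$ samples are deleted. On $\mathcal G$, only $O(N^{2/3})$ samples lie within $C/N$ of the walls at any $\omega$.

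**(F4)** *If at most $n$ samples are ever pinned on a neighbourhood of a box, then the box contains at most $C(1+n)^C$ isolated critical points. On $\mathcal G$, almost surely $\Omega$ contains finitely many critical points.*

There are polynomially many sign patterns of the $q_\alpha(a_i,\cdot)$. On each, $F_N-\beta\Lambda$ is a polynomial of bounded degree in the normalized weights, and $\Lambda$ is semialgebraic. So the critical set is defined by a first-order formula with boundedly many variables and polynomially many polynomials of bounded degree. Such a set has polynomially many connected components [20].

For finiteness, take a semialgebraic stratification compatible with these signs and satisfying the frontier condition. It does not depend on the labels. The smooth pieces adjacent to a stratum agree with $F_N$ on it, so a critical point is critical on its stratum. On $\mathcal G$, the map $(y(a_i,\cdot))_{i\le N}$ is an immersion on each stratum. By Sard's theorem, $F_N$ is Morse on each stratum for almost all labels. A discrete semialgebraic set is finite.

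By (F3) and (F4), the event $\mathcal G^c$ contributes $o(1)$ to every moment of the number of isolated critical points. We ignore it from now on.

### 5.3 First moments

For bounded Borel $\psi\ge0$ supported in $\Omega$, let $X_k(\psi)$ be $N^{-r/2}$ times the sum of $\psi$ over vertices of index $k$. Put $Z_N(f)=N^{-1/2}\sum b_if(a_i)$. Inner products and norms of functions are taken in $L^2(\rho)$.

**Lemma 4.** *On $\mathcal G$, almost surely every critical point in $\Omega$ with no sample on two walls is nondegenerate, and no differentiable critical point has a pinned sample. The expected number of nondegenerate points with $j$ pinned samples in a Borel subset of $\Omega$, divided by $N^{j/2}$, has a finite limit. If $f$ is a finite linear combination of indicators of cubes, then*
$$\mathbb E\big[X_k(\psi)\,e^{Z_N(f)-\|f\|^2/2}\big]\to\binom rk\int\psi J\,\varphi_G(\mu-\langle f,g\rangle)\,dx. \tag{4}$$

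**Proof.** Suppose the pinned samples are $1,\dots,j$, each on one wall. With the notation of (3), put
$$T(x,t)=\nabla_x\Big(\Phi+N^{-1/2}\sum_{i\le j} t_i\theta_iq_i\Big).$$
By the sum rule, a critical point solves $T=0$ and $q_1=\dots=q_j=0$ for some $t\in[0,1]^j$. The converse holds when the $\nabla q_i$ are independent. The absolute Jacobian of this system in $(x,t)$ is
$$N^{-j/2}\,\Delta\prod_{i\le j}|\theta_i|,\qquad \Delta=\left|\det\begin{pmatrix}D_xT&\mathbf U\\ \mathbf U^T&0\end{pmatrix}\right|,$$
where $\mathbf U$ has columns $\nabla_xq_i$. It is non-zero exactly when conditions 1 and 3 of Definition 1 hold.

Each $q_i$ is a unit linear form in $a_i$. Given inputs in $\mathcal G$, $T$ is affine in the labels, with covariance $\succeq cI$. So the system is a submersion in the data, and its solutions $(x,t,\text{data})$ form a manifold. By Sard's theorem, almost surely no solution has zero Jacobian.

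Apply the area formula to the projection of this manifold onto the data, and integrate first with $(x,t)$ fixed. This is the Kac–Rice formula. It shows that the expected sum of $\psi$, over points with $j$ pinned samples of which $k$ have $\theta_i<0$, equals
$$\binom NjN^{-j/2}\int\psi(x)\int_{[0,1]^j}\int\mathbb E\Big[1_{\mathcal G}\,p_T(0)\,\mathbb E\Big(1_k\,\Delta\prod|\theta_i|\ \Big|\ a,\,T=0\Big)\Big]d\nu_\omega^{\otimes j}\,dt\,dx. \tag{5}$$
Here $p_T$ is the density of $T$ given the inputs, $1_k$ is the sign condition, and the outer expectation is over $a_{j+1},\dots,a_N$. The boundary of $[0,1]^j$ is null, so condition 2 also holds almost surely.

Given the inputs, $(T,D_xT,b_1,\dots,b_j)$ is Gaussian. By (F3), its mean and covariance converge uniformly on $\mathcal G$. In the limit $T\sim N(\mu,G)$, and the $b_i$ are independent standard Gaussians, independent of $(T,D_xT)$. Also $\theta_i=-\kappa_ib_i+O(N^{-1/2})$, and $1_k\prod|\theta_i|$ is continuous in $\theta$. Hence the integrand of (5) converges boundedly.

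For $j=r$, we have $\Delta=\det(u_1,\dots,u_r)^2\det\nabla_v^2F_N$. Since $\nabla_v^2F_N\to B\succ0$, the index is $k$. Each of the $\binom rk$ sign patterns contributes $(2\pi)^{-r/2}\prod|\kappa_i|$. The Cauchy–Binet formula gives
$$\frac1{r!}\int\det(u_1,\dots,u_r)^2\prod_i|\kappa_i|\,d\nu_\omega^{\otimes r}=\det K .$$
This proves (4) for $f=0$. For general $f$, the exponential factor shifts the mean of $b_i$ to $N^{-1/2}f(a_i)$, up to a normalization tending to one. This replaces $\mu$ by $\mu-\langle f,g\rangle$.

Finally, suppose $F_N$ is differentiable at $x$ with zero gradient. Every direction is then annihilated by the gradient of one of the finitely many adjacent smooth pieces, so one of these gradients vanishes. Each is a smooth Gaussian field with nondegenerate covariance. Almost surely it has no zero on a stratum of lower dimension. ∎

### 5.4 Second moments

Tile $\Omega'$ by cubes $Q$ of side comparable to $1/N$. Let $M_Q$ be the number of critical points in $Q\times\Omega''$. Let $I_Q$ be the set of samples within $C/N$ of a wall at the centre of $Q$, with $C$ so large that no other sample is pinned on $2Q$. All moments of $|I_Q|$ are bounded, and $M_Q\le C(1+|I_Q|)^C$ by (F4).

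**Lemma 5.** *On $\mathcal G$, $\mathbb E[M_Q\mid a]\le C(1+|I_Q|)^CN^{-r/2}$. For cubes $Q,Q'$ with centres $\omega,\omega'$,*
$$\mathbb E[1_{\mathcal G}M_QM_{Q'}]\le CN^{-r/2}\prod_{l=1}^r(1+N\delta_l)^{-1/2}. \tag{6}$$

**Proof.** Put $I=I_Q\cup I_{Q'}$. Condition on inputs in $\mathcal G$ and on the labels in $I$, and set $w=1+\sum_I(1+|b_i|)$.

The function $F_N(\omega,\cdot)$ is uniformly strongly convex on $\overline{\Omega''}$. Its minimizer $\hat v_N(\omega)$ depends on the labels only through $Z_N(h(\cdot,\omega))$. Let $F^I$ be $F_N$ with the samples in $I$ deleted, and put
$$Y_N(\omega)=(\nabla_\omega F^I)(\omega,\hat v_N(\omega)).$$

*One cube.* Outside an event of probability $Ce^{-c\sqrt N}$ given the inputs, we have $\sum|b_i|\le N$, $w\le N^{3/4}$, and $|\sum_{i\notin I}b_i\nabla_\omega h(a_i,\cdot)|\le N^{3/4}$ at both centres. This exceptional probability is absorbed in the bounds below.

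Under these inequalities $\nabla_vF_N$ is $CN^{1/4}$-Lipschitz in $\omega$ on $Q$. So a critical point over $Q$ has $|v-\hat v_N(\omega)|\le CN^{-3/4}$. It also has $|\nabla_\omega F^I|\le CwN^{-1/2}$. The Hessian of $F^I$ is $O(\sqrt N)$, and its mixed block at the centre is $O(N^{1/4})$. Thus $M_Q>0$ forces
$$|Y_N(\omega)|\le CwN^{-1/2}. \tag{7}$$
Given $Z_N(h(\cdot,\omega))$, the vector $Y_N(\omega)$ is Gaussian. Its covariance is a Schur complement of the empirical $G$, so it is $\succeq cI$. Hence (7) has probability at most $Cw^rN^{-r/2}$. Taking $Q'=Q$ and averaging over the labels in $I$ proves the first claim.

*Two cubes.* We construct changes of the labels that move $Y_N(\omega')$ and leave $Y_N(\omega)$ fixed. By (F1), $D^l$ contains a right cylinder on which $q^l(\cdot,\omega)$ and $q^l(\cdot,\omega')$ have constant opposite signs. Its base lies in $\Pi^l(\omega')$ and has area at least $c$, and its height is $c\delta_l$. Count the samples outside $I$ in its bottom quarter and in its top half, and let $N_l$ be the smaller number.

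Suppose $N_l\ge1$. Let $\bar z_1,\bar z_2$ be the mean inputs of these two groups, and set
$$\vartheta=\frac{q^l(\bar z_1,\omega')}{q^l(\bar z_2,\omega')}\in(0,\tfrac12],\qquad \zeta_l=\frac{\bar z_1-\vartheta\bar z_2}{1-\vartheta}\in\Pi^l(\omega')\cap3D^l .$$
This writes $\zeta_l=\sum\eta_ia_i$ over the two groups, with $\sum\eta_i^2\le C/N_l$.

The ball $D^l$ also contains a cube of fixed size on which both forms have the sign that $q^l(\cdot,\omega)$ has on the cylinder. By (F3), $-\zeta_l$ is a combination of the inputs in that cube, with squared coefficient norm at most $C/N$. Together these coefficients form a vector $\eta^l\in\mathbb R^N$ with $|\eta^l|^2\le C/N_l$.

For every $v$, the function $g(\cdot,\omega,v)$ is one linear function on the cylinder and the cube. At $\omega'$, the two linear functions differ by $\pm\nabla_x(\kappa^lq^l)$. Since $q^l(\zeta_l,\omega')=0$, we get
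$$\sum_i\eta_i^l\,g(a_i,\omega,v)=0,\qquad \sum_i\eta_i^l\,g(a_i,\omega',v)=\pm\big(\kappa^lu^l(\zeta_l,\omega'),\,0\big).$$

The $\eta^l$ have disjoint supports. Write $b=b^\perp+\sum s_l\eta^l$, where the $s_l$ are independent Gaussians with densities at most $CN_l^{-1/2}$. The quantities $Y_N(\omega)$ and $\hat v_N(\omega')$ depend only on $b^\perp$. The vector $\sqrt N\,Y_N(\omega')$ is affine in $s$, and its coefficients are part of a well-conditioned basis. So, given $b^\perp$, (7) holds at $\omega'$ with probability at most $Cw^r\prod(1+N_l)^{-1/2}$. Therefore
$$\mathbb E[M_QM_{Q'}\mid a]\le C(1+|I|)^CN^{-r/2}\prod_l(1+N_l)^{-1/2}.$$

Including the samples of $I$ in $N_l$ costs another power of $1+|I|$. After that, $N_l$ is the minimum of two binomial variables with means at least $cN\delta_l$. For all $s>0$, $\mathbb E(1+N_l)^{-s}\le C_s(1+N\delta_l)^{-s}$. Hölder's inequality gives (6). ∎

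**Lemma 6.** *With primes denoting evaluation at $x'$,*
$$\limsup_N\mathbb EX_k(\psi)^2\le\binom rk^2\iint\psi\psi'JJ'\,\varphi_\Gamma(\mu,\mu')\,dx\,dx'. \tag{8}$$

**Proof.** Fix $\delta>0$ and divide the pairs of vertices into three classes.

Pairs with $\min_l\delta_l<\delta$ contribute at most $C(\delta+1/N)^{1/2}$, by summing (6). For all other pairs, $\Gamma$ is uniformly positive definite by (F2) and compactness.

Next consider the remaining pairs that share a pinned sample. By Bézout's theorem, $r$ given samples are pinned with independent normals at boundedly many $\omega$. So the inputs determine $O(N^{2r-1})$ candidate pairs $(\omega,\omega')$. For one candidate, condition on the pinned labels and on $Z_N(h)$ at both points. This fixes $v$ and $v'$. The two $\omega$-gradients of the unpinned terms have a bounded joint density, and both must be $O(wN^{-1/2})$. Averaging over the pinned labels gives probability $O(N^{-r})$. These pairs contribute $O(1/N)$.

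For pairs with disjoint pinned sets, apply the argument for (5) to the two systems together. The limiting law of $(T,T')$ is $N((\mu,\mu'),\Gamma)$, and the $2r$ pinned labels are asymptotically independent of it. The computation in Lemma 4 bounds the limiting contribution by the right side of (8). Now let $\delta\to0$. ∎

### 5.5 The local time

Let $Z$ be the centred Gaussian process on $L^2(\rho)$ with covariance $\langle\cdot,\cdot\rangle$. Put $f_\omega=(h,\nabla_\omega h)(\cdot,\omega)$ and $\Theta(\omega)=Z(f_\omega)$. By Lemma 2,
$$|f_\omega|\le C,\qquad \|f_\omega-f_{\omega'}\|_{L^1(\rho)}\le C|\omega-\omega'|. \tag{9}$$
So $\Theta$ has a continuous version. The function $F=\frac12\mathbb Ey^2-Z(y)+\beta\Lambda$ is then $C^1$, with gradient $\mu-Z(g)$.

Let $\hat v(\omega)$ minimize $F(\omega,\cdot)$ on $\overline{\Omega''}$, and put $Y(\omega)=(\nabla_\omega F)(\omega,\hat v(\omega))$. Both are locally Lipschitz functions of $(\omega,\Theta(\omega))$. Let $\iota_\tau$ be the uniform density on the ball of radius $\tau$ in $\mathbb R^r$. For continuous $\psi\ge0$ with compact support in $\Omega$, define
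$$\mathcal L_\tau(\psi)=(2\pi)^{-r/2}\int(\psi\det K)(\omega,\hat v(\omega))\,\iota_\tau(Y(\omega))\,d\omega .$$

**Lemma 7.** *As $\tau\to0$, $\mathcal L_\tau(\psi)$ converges in $L^2$ to a limit $\mathcal L(\psi)$. Moreover $X_k(\psi)\to\binom rk\mathcal L(\psi)$ in law, jointly in $k$ and jointly with the finite-dimensional convergence $Z_N\to Z$.*

**Proof.** Let $A_l$ be a subset of the disc $\Pi^l(\omega')\cap\frac12D^l$ with at least half its area. Let $c^l$ be the unit normal of the disc, and let $w_l>0$ be small. Let $\phi$ be the odd function on $(-1,1)$ equal to $4-6s$ for $s>0$. Then $\int_0^1\phi=1$ and $\int_0^1s\phi=0$. Define
$$\eta_l(a_0+sc^l)=\frac{\phi(s/w_l)}{w_l\,|A_l|\,\rho(a_0+sc^l)},\qquad a_0\in A_l,\ |s|<w_l,$$
and $\eta_l=0$ elsewhere. We have $\|\eta_l\|^2\asymp1/w_l$.

If a function is affine on both halves of each of these normal segments, its inner product with $\eta_l$ is its average jump at $s=0$. So $\eta_l\perp h(\cdot,\omega')$, and $\langle\eta_l,\nabla_\omega y(\cdot,x')\rangle=\kappa^lu^l(\zeta_l,\omega')$, where $\zeta_l$ is the centroid of $A_l$.

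Let $Z^\perp$ be the restriction of $Z$ to the orthogonal complement of the $\eta_l$. It follows that
$$Y(\omega')=Y^\perp-\sum_ls_le_l. \tag{10}$$
Here $Y^\perp$, $\hat v(\omega')$ and the well-conditioned basis $(e_l)$ depend only on $Z^\perp$. The $s_l$ are centred Gaussians with variances $\asymp w_l$, independent of each other and of $Z^\perp$.

Taking $w_l$ constant shows that $Y$ has a bounded density at each point. By (F1), we may also take $w_l=c\delta_l$ with segments that avoid $\Pi^l(\omega)$. Then $\Theta(\omega)$ depends only on $Z^\perp$, so
$$\mathbb E[\iota_\tau(Y(\omega))\,\iota_{\tau'}(Y(\omega'))]\le C\prod_l\delta_l^{-1/2}. \tag{11}$$
This bound is integrable in $(\omega,\omega')$.

Where $\psi\neq0$, the minimizer satisfies $Z(h)=\mu_v(\omega,\hat v)$, with $\mu_v$ the $v$-component of $\mu$. This change of variables has Jacobian $\det B$. By (F2) and dominated convergence, $\mathbb E[\mathcal L_\tau\mathcal L_{\tau'}]$ tends to the double integral in (8) as $\tau,\tau'\to0$. So $\mathcal L(\psi)$ exists and has that second moment. The same change of variables, with the Cameron–Martin formula, shows that $\mathbb E[\mathcal L(\psi)e^{Z(f)-\|f\|^2/2}]$ is the integral in (4).

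Let $(X,Z)$ be a subsequential limit in law of $(X_k(\psi),Z_N)$, with $Z_N$ indexed by rational combinations of indicators of dyadic cubes. Lemma 6 gives uniform integrability in (4). The exponentials $e^{Z(f)}$ span a dense subspace of the square-integrable functions of $Z$. Hence $\mathbb E[X\mid Z]=\binom rk\mathcal L(\psi)$.

Lemma 6 and Fatou's lemma also give $\mathbb EX^2\le\binom rk^2\mathbb E\mathcal L(\psi)^2$. So $X$ equals its conditional expectation. ∎

**Lemma 8.** *Almost surely, if $F$ has a critical point where $\psi>0$, then $\mathcal L(\psi)>0$.*

**Proof.** Put $\varepsilon=2^{-j}$. Let $P_j$ be the orthogonal projection onto the functions that are linear on each dyadic input cube of side $\varepsilon$. Let $\mathcal F_j$ be generated by $Z$ on the range of $P_j$. These $\sigma$-algebras increase and generate $Z$. The cubes that meet a wall have total mass $O(\varepsilon)$, so
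$$\|(1-P_j)f_\omega\|^2\le C\varepsilon. \tag{12}$$

Let $Q$ be a dyadic subcube of $\Omega'$ of generation $j$. Call $Q$ *$M$-good* if, for every $\omega\in Q$,
$$\mathbb P\big(|Y(\omega)|\le M\sqrt\varepsilon,\ \psi(\omega,\hat v(\omega))\ge1/M\ \big|\ \mathcal F_j\big)\ge\tfrac12 .$$
This event lies in $\mathcal F_j$.

*A good cube gives a fixed chance of positive local time.* No axis is normal to $\Pi^l$. So, for large $j$, three quarters of the disc in (F1) lies at distance at least $c\varepsilon$ from the faces of the input cubes. When $w_l\le c\varepsilon$, the segments in the proof of Lemma 7 can be chosen to avoid these faces as well. Then $P_j\eta_l=0$, and the $s_l$ in (10) are independent of $\mathcal F_j$.

Use (10) with $w_l=c\varepsilon$ at a point of an $M$-good cube. With conditional probability at least $1/4$, we have $|Y^\perp|\le C_M\sqrt\varepsilon$ and $\psi\ge1/M$. On that event the density of $Y$ near $0$, given $Z^\perp$, is at least $c_M\varepsilon^{-r/2}$. So the part $\mathcal L_Q$ of $\mathcal L(\psi)$ coming from $Q$ satisfies
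$$\mathbb E[\mathcal L_Q\mid\mathcal F_j]\ge c_M\varepsilon^{r/2}.$$

The same density is always at most $C\varepsilon^{-r/2}$. For $\omega,\omega'\in Q$, the conditional version of (11) therefore has right side $C\varepsilon^{-r/2}\prod\delta_l^{-1/2}$. Integrating gives $\mathbb E[\mathcal L_Q^2\mid\mathcal F_j]\le C\varepsilon^r$. By the Cauchy–Schwarz inequality, whenever generation $j$ contains an $M$-good cube,
$$\mathbb P(\mathcal L(\psi)>0\mid\mathcal F_j)\ge c_M'>0. \tag{13}$$

*A critical point lies in infinitely many good cubes.* Define
$$O_1(Q)=\varepsilon^{-1/2}\sup_{\omega,\omega'\in Q}|Z(f_\omega-f_{\omega'})|,\qquad O_2(Q)=\varepsilon^{-1/2}\sup_{\omega\in Q}|Z((1-P_j)f_\omega)|.$$
By (9), (12) and Dudley's entropy bound, both have bounded means.

Within either family, normalized kernels of generations $j\le j'$ have inner product at most $C2^{-(j'-j)/2}$ in absolute value. For $O_1$ this follows from the two bounds in (9). For $O_2$ it follows from (12) and $(1-P_j)(1-P_{j'})=1-P_{j'}$.

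Along a nested chain of cubes of generations $n+1,\dots,2n$, each of $\sum O_1$ and $\sum O_2$ is thus a supremum of centred Gaussians with variances at most $Cn$. By the Borell–TIS inequality, it exceeds $M_0n$ with probability at most $e^{-cM_0^2n}$, for $M_0$ large. There are $4^{rn}$ chains. Fix $M_0$ large and apply the Borel–Cantelli lemma. Almost surely, *every* point of $\Omega'$ lies in infinitely many cubes with $O_1+O_2\le2M_0$.

Let $(\omega_0,v_0)$ be a critical point of $F$ with $\psi>0$, so that $\hat v(\omega_0)=v_0$ and $Y(\omega_0)=0$. Let $Q\ni\omega_0$ be one of these cubes. For $\omega\in Q$, the conditional law of $\Theta(\omega)$ has mean within $2M_0\sqrt\varepsilon$ of $\Theta(\omega_0)$, and variance $O(\varepsilon)$. Since $\hat v$ and $Y$ are locally Lipschitz in $(\omega,\Theta)$, all sufficiently small such cubes are $M$-good for a single random integer $M$.

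So (13) holds for infinitely many $j$. By Lévy's zero–one law, its left side converges almost surely to the indicator of $\{\mathcal L(\psi)>0\}$. ∎

### 5.6 Proof of Theorem 3

Cover $\overline V$ by finitely many boxes $\Omega$.

Part (d) is Lemma 4 with $j=0$.

For (c), finiteness is (F4). Nondegenerate points with fewer than $r$ pinned samples have mean count $O(N^{(r-1)/2})$ by Lemma 4. Every other non-vertex has a sample on two walls. In a cube $Q$ of Section 5.4, this requires an input in two transversal slabs of width $O(1/N)$, an event of probability $O(1/N)$. By Lemma 5 and the Cauchy–Schwarz inequality, each of the $O(N^r)$ cubes contributes $O(N^{-(r+1)/2})$.

For (a), a partition of unity extends Lemmas 7 and 8 to every continuous $\psi\geq0$ with compact support in $V$, because all the local limits are functions of the same $Z$. Take such functions $\psi_n\uparrow1_V$ and put $\mathcal L=\lim\mathcal L(\psi_n)$. By (4),
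$$\lim_n\ \limsup_N\ \mathbb EX_k(1_V-\psi_n)=0 .$$
This gives convergence in law of the vertex counts, and (4) gives convergence of their means. By (c), the other critical points do not affect either limit.

For (b), the functions $b\,g(a,x)$ form a Donsker class, since they are bounded combinations of boundedly many functions from the VC class in (F3), multiplied by $b$ [19]. So $Z_N(g)\to Z(g)$ in law in the uniform norm, jointly with the counts.

Clarke gradients are convex combinations of limits of nearby gradients. By (F3) and asymptotic equicontinuity, every Clarke gradient of $F_N$ at $x$ differs from $\mu(x)-Z_N(g(\cdot,x))$ by a quantity that tends to zero in probability, uniformly in $x$. The portmanteau theorem now bounds the upper limit in (b) by
$$\mathbb P\big(\min_E|\nabla F|=0,\ \mathcal L\le\gamma\big).$$
As $\gamma\downarrow0$, this decreases to $\mathbb P(\min_E|\nabla F|=0,\ \mathcal L=0)$, which is zero by Lemma 8. ∎
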